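\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\hG}{\widehat{\mathscr{G}}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\hP}{\widehat{\mathsf{P}}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\KL}{KL}

\title{Robustness of Markov perfect equilibrium:\\ a short proof by a change of rewards}
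\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Subramanian, Sinha, and Mahajan states that an approximate Markov perfect equilibrium of a perturbed general-sum Markov game remains an approximate equilibrium of the original game, with an explicit instance dependent error. We give a short, self-contained proof with the same hypotheses and constants. We first move the error in the dynamics into the rewards, in a way that preserves values and best responses exactly. We then compare two games with the same dynamics, which only requires bounding an average by a maximum. An example shows that the bound is attained.

We also show that the two sample complexity theorems which accompany the robustness theorem are false as stated. A guarantee for every equilibrium of the empirical game needs a number of samples per state-action pair that is linear in the number of states. We prove a corrected bound with this dependence.
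\end{abstract}

\section{Introduction}

Equilibria of Markov games are usually computed from a model that has been estimated or simplified. One then needs to know how much a player can gain by deviating when the computed strategies are used in the real system. For discounted general-sum games, this is answered by the main result of \citet[Theorem~1]{SSM}. It bounds the gain in terms of the reward error and of the transition error tested against two value functions of the approximate model. In this paper, we give a simpler proof of that theorem.

\smallskip\noindent\textbf{Existing proofs.}
\citet{SSM} proceed in two stages. They first associate a Markov decision process (MDP) with each player and check that the modeling errors pass from the games to these MDPs. They then split the gain into three terms. One is the planning error. The other two measure how far a fixed point moves when the model changes, and each is bounded by its own contraction estimate: one for policy evaluation and one for the nonlinear optimality equation. The most streamlined treatment of these estimates that we know is that of \citet[Lemmas~2 and~3]{BMNO}, for a single agent and in weighted norms. The three-term decomposition is also used in recent work on games, such as \citet[Proposition~1]{JK}. A related argument applies the simulation lemma \citep{KS} to each deviation separately. It yields a different bound, as we explain in Sec.~\ref{sec:comparison}.

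\smallskip\noindent\textbf{Changing the rewards.}
We do not estimate how far any fixed point moves. Instead, we build a game in which it does not move. This game has the \emph{true} dynamics $\Pk$ and the reward
\[
  \hat r + \frac{\gamma}{1-\gamma}\,(\hP - \Pk)\hat V,
\]
where $(\hP,\hat r)$ is the approximate model and $\hat V$ is the value of a given strategy profile in it. The profile keeps its value in the new game, and a player who was best responding still is. The new game differs from the true one only in its rewards, and the theorem follows from one chain of inequalities.

\smallskip\noindent\textbf{Other uses of modified rewards.}
The formula above is not new. With the two models interchanged, it is the auxiliary reward of operator splitting value iteration \citep{RWGF}, an algorithm that speeds up planning in MDPs. That is the closest earlier construction, and we take it from there. Related ideas include potential-based shaping \citep{NHR}, the treatment of Bellman errors as reward perturbations \citep{ZWB}, and the equivalence between transition uncertainty and value-dependent regularization \citep{DGM,MAX}. Viewing a computed solution as the exact solution of a nearby problem is the backward error analysis of \citet{Wilkinson}. Our contribution is the observation that this construction proves the robustness theorem for games in full.

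\smallskip\noindent\textbf{Sample complexity.}
\citet[Theorems~2 and~3]{SSM} also state that a number of samples per state-action pair that is logarithmic in the number of states makes every equilibrium of the empirical game an approximate equilibrium of the true game. We give a counterexample and a corrected statement. The robustness theorem is not affected.

\smallskip\noindent\textbf{Organization.}
Sec.~\ref{sec:model} contains the model and the statements. Sec.~\ref{sec:background} proves the one classical fact that we need, and Sec.~\ref{sec:proof} proves the results. The whole proof of the main theorem consists of Lemma~\ref{lem:oneshot} and Secs.~\ref{sec:proof-transfer} and~\ref{sec:proof-main}. Examples are in Sec.~\ref{sec:examples} and closing remarks in Sec.~\ref{sec:conclusion}.

\smallskip\noindent\textbf{Notation.}
Inequalities between functions hold pointwise. We write $\|f\|_\infty = \max |f|$ and $\Span(f) = \max f - \min f$. For a transition kernel $\Pk$ and a function $v$ of the state, $(\Pk v)(s,a) = \sum_{s'} \Pk(s'|s,a) v(s')$. A hat marks quantities of the approximate game. Logarithms are natural, and
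\[
  \kappa \coloneqq \frac{\gamma}{1-\gamma}.
\]

\section{System model and main results}\label{sec:model}

\subsection{Markov games}

A game $\G = \langle \cN, \cS, (\cA^i)_{i\in\cN}, \Pk, (r^i)_{i\in\cN}, \gamma\rangle$ has finite sets of players $\cN$, states $\cS$, and actions $\cA^i$. Let $\cA = \prod_i \cA^i$. If $a \in \cA$ is played in state $s$, then player~$i$ receives $r^i(s,a)$ and the next state has law $\Pk(\cdot|s,a)$. The discount factor is $\gamma \in (0,1)$.

All strategies are time homogeneous and Markov. Thus a strategy $\pi^i$ assigns a distribution on $\cA^i$ to each state, and a profile $\pi = (\pi^i,\pi^{-i})$ plays $a$ in state $s$ with probability $\pi(a|s) = \prod_i \pi^i(a^i|s)$. For $g \colon \cS\times\cA \to \R$, let
\begin{equation}\label{eq:J}
  J_\pi[g](s) \coloneqq (1-\gamma)\,\E_\pi\Bigl[\sum_{t=0}^\infty \gamma^t g(S_t,A_t) \Bigm| S_0 = s\Bigr],
\end{equation}
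where the state evolves according to $\Pk$. The weights $(1-\gamma)\gamma^t$ sum to one, so $J_\pi[g](s)$ is an average of values of $g$. The \emph{value} of $\pi$ to player~$i$ is $V^i_\pi \coloneqq J_\pi[r^i]$.

An \emph{$i$-deviation} from $\pi$ is any profile of the form $\sigma = (\sigma^i,\pi^{-i})$. The strategy $\pi^i$ is a \emph{best response} to $\pi^{-i}$ if $V^i_\sigma \le V^i_\pi$ for every $i$-deviation $\sigma$. Best responses always exist \citep{Blackwell}.

\begin{definition}
Let $\alpha = (\alpha^i)_{i\in\cN}$ be nonnegative. A profile $\pi$ is an \emph{$\alpha$-approximate Markov perfect equilibrium} ($\alpha$-MPE) if $V^i_\sigma \le V^i_\pi + \alpha^i$ for every player $i$ and every $i$-deviation $\sigma$ from $\pi$. A scalar $\alpha$ stands for the constant vector, and a $0$-MPE is called an MPE.
\end{definition}

\subsection{Integral probability metrics}

A class $\F$ of functions on $\cS$ determines an integral probability metric \citep{Muller} and a Minkowski functional:
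\[
  d_\F(\mu,\nu) \coloneqq \sup_{f\in\F}\Bigl|\sum_{s} f(s)\bigl(\mu(s)-\nu(s)\bigr)\Bigr|,
  \qquad
  \rho_\F(v) \coloneqq \inf\{\rho > 0 : v/\rho \in \F\},
\]
with $\inf\emptyset = \infty$. The class $\{f : \Span(f)\le 1\}$ gives the total variation distance, and then $\rho_\F = \Span$. When $\cS$ carries a metric, the $1$-Lipschitz functions give the Wasserstein distance, and then $\rho_\F$ is the Lipschitz constant.

\subsection{Robustness to model approximation}

Let $\hG$ be a game with the same players, states, actions, and discount factor as $\G$, but with kernel $\hP$ and rewards $(\hat r^i)_{i \in \cN}$. For a profile $\pi$, let $\hat V^i_\pi$ be its value in $\hG$ and put
\[
  \Delta^i_\pi \coloneqq \bigl\|(\Pk - \hP)\hat V^i_\pi\bigr\|_\infty .
\]

\begin{definition}
For $\varepsilon,\delta > 0$, we call $\hG$ an \emph{$(\varepsilon,\delta)$-approximation} of $\G$ if $\|r^i - \hat r^i\|_\infty \le \varepsilon$ for all $i$ and $d_\F(\Pk(\cdot|s,a),\hP(\cdot|s,a)) \le \delta$ for all $(s,a)$.
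\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{SSM}}]\label{thm:main}
Let $\hG$ be an $(\varepsilon,\delta)$-approximation of $\G$ and let $\hat\pi$ be an $\aopt$-MPE of $\hG$. For each player $i$, let $\tilde\pi^i_*$ be a best response to $\hat\pi^{-i}$. Then $\hat\pi$ is an $\alpha$-MPE of $\G$ with
\begin{equation}\label{eq:main}
  \alpha^i = 2\varepsilon + \frac{\gamma}{1-\gamma}\Bigl[\Delta^i_{\hat\pi} + \Delta^i_{(\tilde\pi^i_*,\hat\pi^{-i})}\Bigr] + \aopt^i .
\end{equation}
Moreover, $\Delta^i_\pi \le \delta\rho_\F(\hat V^i_\pi)$ for every profile $\pi$, so that
\begin{equation}\label{eq:ipm}
  \alpha^i \le 2\varepsilon + \frac{\gamma\delta}{1-\gamma}\Bigl[\rho_\F(\hat V^i_{\hat\pi}) + \rho_\F(\hat V^i_{(\tilde\pi^i_*,\hat\pi^{-i})})\Bigr] + \aopt^i .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:readings}
The original statement does not name the game in which $\tilde\pi^i_*$ is a best response. The original proof and numerical example use $\hG$. We prove the theorem for both choices.
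\end{remark}

The proof, given in Sec.~\ref{sec:proof}, rests on the following exact statement.

\begin{proposition}[Change of rewards]\label{prop:transfer}
For a profile $\pi$, let $\G_\pi$ be the game with the true kernel $\Pk$ and the rewards
\begin{equation}\label{eq:reward}
  r^i_\pi \coloneqq \hat r^i + \kappa\,(\hP - \Pk)\hat V^i_\pi, \qquad i \in \cN.
\end{equation}
Then, for every player $i$, the value of $\pi$ is the same in $\G_\pi$ and $\hG$, that is, $J_\pi[r^i_\pi] = \hat V^i_\pi$. Furthermore, $\pi^i$ is a best response to $\pi^{-i}$ in $\G_\pi$ if and only if it is one in $\hG$.
\end{proposition}

\subsubsection{An instance independent bound}

Values are averages of rewards, so $\Span(\hat V^i_\pi) \le \Span(\hat r^i)$. Hence~\eqref{eq:ipm} gives Corollary~1 of \citet{SSM}.

\begin{corollary}
If $d_\F$ is the total variation distance, then $\alpha^i \le 2\varepsilon + 2\kappa\delta\Span(\hat r^i) + \aopt^i$.
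\end{corollary}

\subsection{Model based learning}

Suppose that the rewards are known and that we draw $n$ independent samples from $\Pk(\cdot|s,a)$ for each $(s,a)$. Let $\hP_n(\cdot|s,a)$ be their empirical distribution, and let $\hG_n$ be the game with kernel $\hP_n$ and the true rewards.

Theorems~2 and~3 of \citet{SSM} assert that, with probability $1-p$, every $\aopt$-MPE of $\hG_n$ is an $\alpha$-MPE of $\G$ once $n$ reaches a certain threshold. With all other parameters fixed, both thresholds are $O(\log|\cS|)$. The next result, proved in Sec.~\ref{sec:counter}, rules this out.

\begin{proposition}\label{prop:counter}
For every $\gamma\in(0,1)$ and $m \ge 1$, there is a game with $m+1$ states, two players with two actions each, and a common reward in $[0,1]$, which has the following property. For every $n \ge 1$ and every outcome of the sampling, $\hG_n$ has an MPE from which player~1 can deviate in $\G$ and gain at least $\gamma(1-n/m)$.
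\end{proposition}

Take $\gamma = p = 1/2$, $\alpha = 1/5$, and $\aopt = 1/100$, which both theorems allow. For large $m$, their thresholds are below $m/2$. But for $n \le m/2$ the gain is at least $1/4 > \alpha$ with probability one. The conclusion does hold if we add a term linear in $|\cS|$.

\begin{theorem}\label{thm:samples}
Let $R = \max_i \Span(r^i)$, $\alpha > \aopt \ge 0$, and $p\in(0,1)$. If
\begin{equation}\label{eq:n}
  n \ge \frac{4\gamma R^2\bigl(|\cS|\log 2 + \log(|\cS||\cA|/p)\bigr)}{(1-\gamma)(\alpha-\aopt)^2},
\end{equation}
then, with probability at least $1-p$, every $\aopt$-MPE of $\hG_n$ is an $\alpha$-MPE of $\G$.
\end{theorem}

The proof is in Sec.~\ref{sec:proof-samples}.

\subsection{Discussion}

\subsubsection{Comparison with existing proofs}\label{sec:comparison}

Like the earlier proofs, ours uses the Bellman characterization of values and best responses (Lemma~\ref{lem:oneshot}). Beyond that, it uses one algebraic identity and the fact that $J_\pi$ is an average. It needs neither the passage to MDPs and the transfer of the modeling errors \citep[Secs.~4.3--4.5]{SSM}, nor either of the two contraction estimates \citep[Appendix~A]{SSM}. The factor $\gamma/(1-\gamma)$ in~\eqref{eq:main} is simply the coefficient in~\eqref{eq:reward}.

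The first claim of Proposition~\ref{prop:transfer} is the simulation lemma in another notation. On its own, it bounds the gain from a deviation $\sigma$ in terms of $\Delta^i_{\hat\pi}$ and $\Delta^i_\sigma$. This suffices for worst case bounds, and for Theorem~\ref{thm:main} with the best response taken in the unknown game $\G$. It does not give the intended version, in which both value functions are computed from $\hG$ alone and coincide when $\aopt = 0$. That version is the reason for the nonlinear estimate in the earlier proofs. Here it follows from the second claim of Proposition~\ref{prop:transfer}, which comes from the same identity as the first.

\subsubsection{Exact equilibria}

By Proposition~\ref{prop:transfer}, an MPE $\hat\pi$ of $\hG$ is an \emph{exact} MPE of $\G_{\hat\pi}$. Put $g = r^i - r^i_{\hat\pi}$. For any $i$-deviation $\sigma$, we have $J_\sigma[r^i_{\hat\pi}] \le J_{\hat\pi}[r^i_{\hat\pi}]$, and therefore
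\[
  V^i_\sigma - V^i_{\hat\pi} \le J_\sigma[g] - J_{\hat\pi}[g] \le \Span(g) = \Span\bigl(r^i - \hat r^i + \kappa(\Pk-\hP)\hat V^i_{\hat\pi}\bigr).
\]
This never exceeds the bound $2\varepsilon + 2\kappa\Delta^i_{\hat\pi}$ given by~\eqref{eq:main}, and it allows the reward and transition errors to cancel.

\section{Background on one-shot deviations}\label{sec:background}

Fix any game and any player $i$, and drop the superscript $i$ from rewards and values. For a profile $\sigma$ and $v\colon\cS\to\R$, define
\begin{equation}\label{eq:bellman}
  (\cB_\sigma v)(s) \coloneqq \sum_{a\in\cA}\sigma(a|s)\,\bigl[(1-\gamma) r + \gamma\Pk v\bigr](s,a).
\end{equation}
The following facts are classical \citep{Blackwell}. We include a proof so that Theorem~\ref{thm:main} rests on the definitions alone.

\begin{lemma}\label{lem:oneshot}
Let $\pi$ be a profile.
\begin{enumerate}
  \item[(i)] A function $v$ equals $V_\pi$ if and only if $\cB_\pi v = v$.
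  \item[(ii)] The strategy $\pi^i$ is a best response to $\pi^{-i}$ if and only if $\cB_\sigma V_\pi \le V_\pi$ for every $i$-deviation $\sigma$ from $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under any profile $\sigma$, the conditional mean of $(1-\gamma)r(S_t,A_t) + \gamma v(S_{t+1}) - v(S_t)$ given $S_t$ is $(\cB_\sigma v - v)(S_t)$. Multiply by $\gamma^t$ and sum. The terms in $v$ telescope, so
\begin{equation}\label{eq:telescope}
  V_\sigma(s) - v(s) = \E_\sigma\Bigl[\sum_{t=0}^\infty \gamma^t(\cB_\sigma v - v)(S_t)\Bigm| S_0 = s\Bigr].
\end{equation}
This gives both ``if'' statements. Conditioning on the first step in~\eqref{eq:J} gives $\cB_\pi V_\pi = V_\pi$. Finally, suppose that $(\cB_\sigma V_\pi)(s) > V_\pi(s)$ for some $i$-deviation $\sigma$ and state $s$. Let $\tau$ be the $i$-deviation that follows $\sigma$ at $s$ and $\pi$ elsewhere. Then $\cB_\tau V_\pi - V_\pi$ is positive at $s$ and zero elsewhere. By~\eqref{eq:telescope}, $V_\tau(s) > V_\pi(s)$, so $\pi^i$ is not a best response.
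\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Road map}

For a given $v$, the tests in Lemma~\ref{lem:oneshot} involve the game only through the function $(1-\gamma)r + \gamma\Pk v$. The rewards~\eqref{eq:reward} are chosen to make this function the same in $\G_\pi$ and $\hG$, which proves Proposition~\ref{prop:transfer}. Theorem~\ref{thm:main} then follows by comparing rewards. The proof of Theorem~\ref{thm:samples} is separate.

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{sec:proof-transfer}

Let $v = \hat V^i_\pi$. By~\eqref{eq:reward},
\[
  (1-\gamma) r^i_\pi + \gamma\Pk v = (1-\gamma)\hat r^i + \gamma\hP v .
\]
So, for every $\sigma$, the function $\cB_\sigma v$ is the same in $\G_\pi$ and $\hG$. By Lemma~\ref{lem:oneshot}(i), $v$ is the value of $\pi$ in both games. By Lemma~\ref{lem:oneshot}(ii), $\pi^i$ is a best response in both or in neither. \qed

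\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Fix a player $i$, write $\tilde\pi = (\tilde\pi^i_*,\hat\pi^{-i})$, and drop the superscript $i$. For any profile $\pi$, \eqref{eq:reward} gives $\|r - r_\pi\|_\infty \le e_\pi \coloneqq \varepsilon + \kappa\Delta_\pi$. Since $J_\sigma$ is an average,
\begin{equation}\label{eq:average}
  \bigl|V_\sigma - J_\sigma[r_\pi]\bigr| \le e_\pi \quad\text{for all profiles $\sigma$ and $\pi$.}
\end{equation}
Let $\sigma$ be an $i$-deviation from $\hat\pi$, and hence also from $\tilde\pi$. If $\tilde\pi^i_*$ is a best response in $\hG$, then
\[
  V_\sigma - e_{\tilde\pi}
  \stackrel{(a)}{\le} J_\sigma[r_{\tilde\pi}]
  \stackrel{(b)}{\le} \hat V_{\tilde\pi}
  \stackrel{(c)}{\le} \hat V_{\hat\pi} + \aopt
  \stackrel{(d)}{=} J_{\hat\pi}[r_{\hat\pi}] + \aopt
  \stackrel{(e)}{\le} V_{\hat\pi} + e_{\hat\pi} + \aopt ,
\]
where $(a)$ and $(e)$ are~\eqref{eq:average}, $(b)$ and $(d)$ are Proposition~\ref{prop:transfer}, and $(c)$ holds because $\hat\pi$ is an $\aopt$-MPE of $\hG$. This proves~\eqref{eq:main}. If $\tilde\pi^i_*$ is instead a best response in $\G$, replace $(a)$ and $(b)$ by $V_\sigma - e_{\tilde\pi} \le V_{\tilde\pi} - e_{\tilde\pi} \le J_{\tilde\pi}[r_{\tilde\pi}] = \hat V_{\tilde\pi}$.

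Finally, whenever $\hat V_\pi/\rho \in \F$, the definition of $d_\F$ gives $\Delta_\pi \le \rho\delta$. Taking the infimum over $\rho$ gives $\Delta_\pi \le \delta\rho_\F(\hat V_\pi)$, and hence~\eqref{eq:ipm}. \qed

\subsection{Proof of Theorem~\ref{thm:samples}}\label{sec:proof-samples}

We use a standard argument based on the chain rule for relative entropy and on Pinsker's inequality, which bounds total variation by $\sqrt{\KL/2}$ \citep{CT}. We also use \citet[Theorem~I.3]{Agrawal}: if $\hat\mu_n$ is the empirical distribution of $n$ independent samples from a distribution $\mu$ on $k$ points, then
\[
  \E\exp\bigl(\lambda\KL(\hat\mu_n\,\|\,\mu)\bigr) \le (1-\lambda/n)^{-(k-1)}, \qquad 0\le\lambda<n.
\]
Let $L = |\cS|\log 2 + \log(|\cS||\cA|/p)$. Take $\lambda = n/2$, and apply Markov's inequality and a union bound. With probability at least $1 - |\cS||\cA|\,2^{|\cS|}e^{-L} = 1-p$,
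\[
  \KL\bigl(\hP_n(\cdot|s,a)\,\big\|\,\Pk(\cdot|s,a)\bigr) \le 2L/n \quad\text{for all } (s,a).
\]
Fix samples for which this holds, and then take any profile $\sigma$ and any initial state. By the chain rule, the law of $(S_0,A_0,\dots,S_t,A_t)$ in $\hG_n$ has relative entropy at most $2tL/n$ with respect to its law in $\G$. By Pinsker's inequality, the two expectations of $r^i(S_t,A_t)$ differ by at most $R\sqrt{tL/n}$. Since $(1-\gamma)\sum_t \gamma^t t = \kappa$, Jensen's inequality and~\eqref{eq:n} give
\[
  |V^i_\sigma - \hat V^i_\sigma| \le (1-\gamma)\sum_{t=0}^\infty\gamma^t R\sqrt{tL/n} \le R\sqrt{\kappa L/n} \le \frac{\alpha-\aopt}{2}.
\]
This holds for all profiles at once, including those chosen after seeing the samples. Applying it to an $\aopt$-MPE of $\hG_n$ and to each of its deviations completes the proof. \qed

\section{Examples}\label{sec:examples}

\subsection{Tightness of the robustness bound}

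Fix $\varepsilon>0$, $\delta\in(0,1]$, and $\beta\ge0$. There is one player, with states $\{-1,0,1\}$ and actions $\{-1,1\}$. In $\G$ every state is absorbing. The dynamics of $\hG$ are the same, except that action $a$ moves state $0$ to state $a$ with probability $\delta$. In both games, the reward in a state $s\ne0$ is $s$. In state $0$,
\[
  \hat r(0,1) = -\beta - \kappa\delta(1+\beta), \qquad \hat r(0,-1) = \kappa\delta, \qquad r(0,a) = \hat r(0,a) - a\varepsilon .
\]
Thus $\hG$ is an $(\varepsilon,\delta)$-approximation of $\G$ in total variation.

Let $\hat\pi$ always play $1$ and let $\tilde\pi$ always play $-1$. Substituting in Lemma~\ref{lem:oneshot} shows that $\hat V_{\hat\pi} = (-1,-\beta,1)$, that $\hat V_{\tilde\pi} = (-1,0,1)$, and that $\tilde\pi$ is a best response in $\hG$. So $\hat\pi$ is a $\beta$-MPE of $\hG$, with $\Delta_{\hat\pi} = \delta(1+\beta)$ and $\Delta_{\tilde\pi} = \delta$. In $\G$, the gain at state $0$ from switching to $\tilde\pi$ is
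\[
  r(0,-1) - r(0,1) = 2\varepsilon + \kappa\,[\Delta_{\hat\pi} + \Delta_{\tilde\pi}] + \beta ,
\]
which is exactly~\eqref{eq:main}.

\subsection{Equilibria that depend on the samples}\label{sec:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\cS = \{0,1,\dots,m\}$ and $\cA^1 = \cA^2 = \{0,1\}$. The states $1,\dots,m$ are absorbing, with common reward $a^1a^2$. In state $0$, if $a^1 = 1$, the reward is $\gamma$ and the state stays at $0$. If $a^1 = 0$, the reward is $0$ and the next state is uniform on $\{1,\dots,m\}$.

Let $T$ be the support of $\hP_n(\cdot\,|\,0,(0,0))$, so that $|T|\le n$. Let $\hat\pi$ play $(1,1)$ on $T$ and $(0,0)$ in all other states. Its value in $\hG_n$ is $1$ on $T$, $0$ in the other absorbing states, and $\gamma$ in state $0$.

We check the condition of Lemma~\ref{lem:oneshot}(ii). In an absorbing state, neither player can raise the reward alone. In state $0$, the bracket in~\eqref{eq:bellman} equals $(1-\gamma)\gamma + \gamma^2 = \gamma$ if player~1 switches action, and $\gamma\hP_n(T\,|\,0,(0,1)) \le \gamma$ if player~2 does. Hence $\hat\pi$ is an MPE of $\hG_n$.

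In $\G$, the value of $\hat\pi$ in state $0$ is $\gamma|T|/m \le \gamma n/m$. Player~1 obtains $\gamma$ by always playing $1$.
\end{proof}

\begin{remark}
The argument in \citet[Sec.~4.6]{SSM} applies a sample complexity bound for a fixed MDP to the MDP that player~$i$ faces when the others follow $\hat\pi^{-i}$. That MDP depends on the samples through $\hat\pi^{-i}$, so the bound does not apply. In the example, the players coordinate on the high reward in exactly the states of $T$. This equilibrium is a function of $\hG_n$ alone, so a planning oracle may return it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a fixed strategy profile, an error in the dynamics can be exchanged for an error in the rewards without changing the value of the profile or which players are best responding. This reduces the robustness theorem of \citet{SSM} to the case of equal dynamics, where it is immediate.

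For learning, Proposition~\ref{prop:counter} and Theorem~\ref{thm:samples} show that, with the other parameters fixed and $\alpha$ small, the number of samples per state-action pair needed to control every equilibrium of the empirical game is of order $|\cS|$. They do not decide whether a well-chosen equilibrium, or a different algorithm, can do with fewer. \citet{LYBJ} raise a similar question for episodic games.

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{Agrawal}
R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66(10), 2020. arXiv:1904.02291.

\bibitem[Blackwell(1965)]{Blackwell}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Bozkurt et~al.(2024)]{BMNO}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

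\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Derman et~al.(2021)]{DGM}
E.~Derman, M.~Geist, and S.~Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Jordan and Kamgarpour(2026)]{JK}
P.~Jordan and M.~Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

\bibitem[Kearns and Singh(2002)]{KS}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Liu et~al.(2021)]{LYBJ}
Q.~Liu, T.~Yu, Y.~Bai, and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. In \emph{International Conference on Machine Learning}, 2021. arXiv:2010.01604.

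\bibitem[McMahan et~al.(2024)]{MAX}
J.~McMahan, G.~Artiglio, and Q.~Xie. Roping in uncertainty: Robustness and regularization in Markov games. In \emph{International Conference on Machine Learning}, 2024. arXiv:2406.08847.

\bibitem[M\"uller(1997)]{Muller}
A.~M\"uller. Integral probability metrics and their generating classes of functions. \emph{Advances in Applied Probability}, 29(2):429--443, 1997.

\bibitem[Ng et~al.(1999)]{NHR}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Rakhsha et~al.(2022)]{RWGF}
A.~Rakhsha, A.~Wang, M.~Ghavamzadeh, and A.-m. Farahmand. Operator splitting value iteration. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.13937.

\bibitem[Subramanian et~al.(2021)]{SSM}
J.~Subramanian, A.~Sinha, and A.~Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. arXiv:2110.02355, 2021. Numbering follows the arXiv version that contains both the Hoeffding-type and Bernstein-type bounds.

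\bibitem[Wilkinson(1963)]{Wilkinson}
J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.

\bibitem[Zanette et~al.(2021)]{ZWB}
A.~Zanette, M.~J. Wainwright, and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}
\end{document}
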